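# Limits of sparse recovery for QAOA landscapes on random 3-regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the Fourier sparsity of the Quantum Approximate Optimization Algorithm (QAOA) cost function grows with depth, for MaxCut on random 3-regular graphs with $N$ vertices. With high probability, the depth-$p$ landscape has between $2^{p^2}$ and $2^{p^2+6p}$ nonzero Fourier coefficients for all $p\le\frac1{10}\log_2N$. Approximation does not remove this growth. From a sufficiently large constant depth up to any polynomial depth, matching the cut fraction within $0.09$ at all angles takes $2^{\Theta(p\min\{p,\log N\})}$ Fourier modes. The lower bound is unconditional, and it also applies to the number of samples used by basis pursuit denoising or by regression with a product kernel. At this uniform accuracy, Fourier recovery of polynomial-depth landscapes is efficient exactly when $p=O(\sqrt{\log N})$.

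## I. Introduction

The cost function of a variational quantum algorithm is a finite Fourier series in its parameters [1]. One can therefore try to learn the series from a quantum computer and then work with a classical surrogate [2, 3]. Whether this is efficient depends on how many terms are needed.

Fontana, Rungger, Duncan and Cîrstoiu [2] showed that the discrete Fourier transform (DFT) is efficient when the number of independent parameters is constant. To go further they proposed compressed sensing, which requires a sparse spectrum. Their test case was QAOA [4] for MaxCut on random 3-regular graphs. In simulations with up to three layers, the sparsity appeared stable in the system size and exponential in the depth. They asked whether sparsity and recoverability can be established rigorously.

Later works applied compressed sensing to the debugging of variational algorithms [5], used Fourier density to measure roughness [6], and built surrogates from Pauli expansions [7, 8] or on small patches [9]. Upper bounds on QAOA frequencies follow from the spectra of the generators [10] and from light cones [11]. On the negative side, Ref. [2] proved that landscapes with a narrow gorge cannot be recovered by basis pursuit, but this needs an exponentially small variance. Wang et al. [12] and Hadfield [13] proved that evaluating QAOA is hard on specially constructed graphs, exactly or at exponential precision. None of these results determines the sparsity of the instances tested in Ref. [2]. We do so here.

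Firstly, we count the nonzero Fourier coefficients. Up to a small logarithmic depth, there are $2^{p^2+O(p)}$ of them. The growth is thus faster than exponential, and the light-cone bound is sharp to leading order in the exponent.

Secondly, we show that one cannot avoid this growth by discarding small coefficients. For large depths up to $\mathrm{poly}(N)$, a small constant uniform error requires $2^{\Theta(p\min\{p,\log N\})}$ terms. The lower bound holds for any expansion into products of a function of the cost angles and a function of the mixer angles. It uses no complexity assumption and no gadget in the graph.

Finally, we deduce the depth threshold for efficient Fourier recovery in the uniform norm, together with a sample lower bound for basis pursuit denoising (BPDN).

## II. Exact cost function recovery

Let $G$ be a simple 3-regular graph with $N$ vertices and edge set $E$. Put $H=\sum_{uv\in E}Z_uZ_v$ and $B=\sum_vX_v$. The depth-$p$ circuit and its expected cut fraction are

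$$
U=e^{-i\beta_pB}e^{-i\gamma_pH}\cdots e^{-i\beta_1B}e^{-i\gamma_1H},\qquad
C(\boldsymbol\gamma,\boldsymbol\beta)=\frac12-\frac{\langle+|U^\dagger HU|+\rangle}{2|E|}.
$$

All logarithms have base 2. For an edge $e$, let $D_k(e)$ be the set of vertices within distance $k$ of an endpoint of $e$. Throughout, $R=\lfloor\frac1{10}\log N\rfloor$.

**Definition 1 (Locally tree-like graph).** An edge $e$ is *tree-like* if $D_R(e)$ induces a tree. The 3-regular graph $G$ is *locally tree-like* if

1. all but a fraction $N^{-1/2}$ of its edges are tree-like, and
2. every $D_R(e)$ induces a subgraph with at most one cycle.

A uniformly random 3-regular graph is locally tree-like with probability $1-o(1)$ (Appendix A). This is our only use of randomness.

### A. Recovery on the light-cone grid

The usual light-cone argument, recalled in Appendix A, confines the spectrum of $C$ to a known box of

$$
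n\le\min\{2^{p^2+6p},\,(3N+1)^{2p}\}\tag{1}
$$

frequencies. A DFT on $n$ grid points therefore recovers $C$.

This remains true with finitely many shots. If each sample has error at most $\varepsilon/\sqrt n$, then Parseval's identity and the Cauchy–Schwarz inequality bound the uniform error of the interpolant by $\varepsilon$. Hence $\mathrm{poly}(n,1/\varepsilon)$ shots and classical operations suffice with high probability.

### B. Counting the Fourier coefficients

Let $s$ be the number of nonzero Fourier coefficients of $C$.

**Theorem 2 (Exact sparsity).** *If $G$ is locally tree-like and $1\le p\le R$, then*

$$
2^{p^2}\le s\le2^{p^2+6p}.
$$

The proof is in Appendix B. As in Refs. [12, 13], it isolates an extreme Fourier coefficient, in our case the highest frequency of $\beta_1$. Only operators that spread over the whole light cone contribute to it. This forces zeros of high order in the angles of every later layer, and a function with such zeros must have many Fourier modes.

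In particular $s\ge n^{p/(p+6)}$. A sampling budget proportional to $s$, as in the compressed sensing guarantee used in Ref. [2], saves at most a factor $2^{O(p)}$ over the full grid.

## III. Sparse cost function recovery

### A. Sparse and low-rank approximations

Theorem 2 counts coefficients regardless of their size. We now allow an additive error and a much larger class of expansions.

**Definition 3 (Approximation and rank).** A continuous function $g:[0,2\pi]^{2p}\to\mathbb C$ is an *$\varepsilon$-approximation* of $C$ if $\sup|g-C|\le\varepsilon$. Its *rank* is the least number of terms in a representation

$$
g(\boldsymbol\gamma,\boldsymbol\beta)=\sum_iu_i(\boldsymbol\gamma)\,v_i(\boldsymbol\beta)
$$

with continuous $u_i,v_i$. A *Fourier sum* is a finite sum $g(\boldsymbol\theta)=\sum_{\boldsymbol\omega}\hat g_{\boldsymbol\omega}e^{i\boldsymbol\omega\cdot\boldsymbol\theta}$ with arbitrary real frequency vectors, where $\boldsymbol\theta=(\boldsymbol\gamma,\boldsymbol\beta)$. We write $\|\hat g\|_1=\sum_{\boldsymbol\omega}|\hat g_{\boldsymbol\omega}|$.

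The rank is a lower bound on each of the following:

- the number of modes in a Fourier sum;
- the number of trigonometric monomials in a truncated Pauli expansion;
- the number of samples in kernel regression, for a kernel that factorises between $\boldsymbol\gamma$ and $\boldsymbol\beta$, such as the isotropic Gaussian kernel;
- the bond dimension of a tensor train that lists all cost angles before all mixer angles.

To set the scale of the error, let $\frac12+\nu_q$ be the largest probability with which depth-$q$ QAOA cuts an edge of the infinite 3-regular tree, and let $\nu=\sup_q\nu_q$. Then $\nu\ge\nu_1=1/(3\sqrt3)>0.192$ [4]. The computations of Ref. [14] give $\nu\ge0.397$.

Conjugating by $X$ on one side of the tree's bipartition reverses the sign of $H$ and preserves $B$ and $|+\rangle$. The range of the tree landscape is therefore symmetric about $\frac12$. So for locally tree-like $G$ and $p\le R$, the constant $\frac12$ approximates $C$ within $\nu+N^{-1/2}$. Our main result gives the cost of going below half of this error.

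**Theorem 4 (Typical landscapes have no small approximation).** *Fix $0\le\varepsilon<\nu/2$ and $A\ge1$. There are constants $c>0$, $p_0$ and $N_0$ with the following property. If $G$ is locally tree-like, $N\ge N_0$ and $p_0\le p\le N^A$, then every $\varepsilon$-approximation $g$ of $C$ satisfies*

$$
\operatorname{rank}(g)\ge2^{\,c\,p\min\{p,\log N\}}.
$$

*If $g$ is a Fourier sum, the same lower bound holds for $\|\hat g\|_1$.*

By Eq. (1), both bounds are optimal up to the value of $c$. The proof is in Appendix C and has three ingredients.

1. **An echo.** Running $r$ Clifford layers, a mixer rotation by $\varphi$, and then the inverse layers makes the cost sensitive to changes of order $2^{-r/2}$ in $\varphi$. This sequence is borrowed from multiple-quantum NMR [15]. We solve it exactly on the tree.
2. **A multiplier.** On any 3-regular graph, a constant number of layers implements a mixer rotation by $ab$, to high order in $b$. The number $a$ is stored in cost angles and $b$ in mixer angles.
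3. **An oscillating test function.** With $\Theta(p)$ multipliers inside the echo, the cost becomes a sharply peaked function of an inner product. Such a function is far from every function of low rank.

### B. The depth threshold and basis pursuit

**Corollary 5 (Threshold for Fourier recovery).** *Fix $0<\varepsilon<\nu/2$. Consider locally tree-like graphs with $N\to\infty$ and depths $p(N)\le\mathrm{poly}(N)$. If $p=O(\sqrt{\log N})$, the DFT finds an $\varepsilon$-approximation with polynomially many shots and operations. Otherwise the landscapes have no $\varepsilon$-approximations of polynomially bounded rank.*

This follows from Section II A and Theorem 4, because $p\min\{p,\log N\}=O(\log N)$ holds exactly when $p=O(\sqrt{\log N})$. On these instances, the DFT theorem of Ref. [2] thus extends from a constant number of parameters to $O(\sqrt{\log N})$ parameters. No method that outputs an explicit Fourier sum extends it further, even with unlimited samples and full knowledge of the graph.

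The $\ell_1$ bound also controls the sample size of BPDN, which solves

$$
\min_{\hat g}\ \tfrac12\|\Phi\hat g-\mathbf y\|_2^2+\lambda\|\hat g\|_1.\tag{2}
$$

Here $\Phi$ consists of $m$ distinct rows of a multidimensional DFT matrix with entries $e^{i\boldsymbol\omega\cdot\boldsymbol\theta}$. The vector $\mathbf y\in[0,1]^m$ holds exact or finite-shot values of $C$.

**Corollary 6 (Sample complexity of BPDN).** *Under the assumptions of Theorem 4, suppose that a minimiser of Eq. (2), for some $\lambda>0$, is an $\varepsilon$-approximation of $C$. Then $m\ge2^{\,2c\,p\min\{p,\log N\}}$, however the grid and the sample points were chosen.*

The proof is in Appendix D. Refitting the coefficients on the selected support, as in Ref. [2], does not give an efficient method either, since Theorem 4 bounds the size of that support.

### C. Is the obstruction a narrow gorge?

For $p=o(N/\log N)$, it is not. The first layer alone makes $C$ range over an interval of length $2\nu_1-o(1)>1/3$. By Cauchy–Schwarz, $\sup|C-\mathbb EC|^2\le n\operatorname{Var}C$, where the angles are uniform. Equation (1) then gives

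$$
\operatorname{Var}C\ge\frac1{36n}=2^{-o(N)}.
$$

The narrow gorge theorem of Ref. [2] requires a variance $2^{-\Omega(N)}$, so it does not apply to these landscapes.

## IV. Discussion

Some restriction on the form of the output is necessary in Theorem 4. The tree landscape can be evaluated at any point with $2^{O(p)}$ classical operations [14, 16], and for $p\le R$ it is within $N^{-1/2}$ of $C$. For $\sqrt{\log N}\ll p\le R$, the landscape can therefore be approximated pointwise in polynomial time, although it has no accurate approximation of polynomial rank. A failure of sparse recovery is not evidence of quantum advantage.

Taking $\varepsilon=0$ in Theorem 4 also determines the Fourier density $\|\hat C\|_1^2/\|\hat C\|_2^2$ proposed in Ref. [6]. It lies between $\|\hat C\|_1^2$ and $s$, so it equals $2^{\Theta(p\min\{p,\log N\})}$ in the range of that theorem.

Theorem 4 concerns uniform error. It does not bound the mean-square error at uniformly random angles, which is the quantity measured in the reconstruction experiments of Ref. [2]. It also does not say that good angles are hard to find. Its constants are not optimised, and it is consistent with successful recovery at two or three layers. We leave open the errors between $\nu/2$ and $\nu$, and tensor trains that order the angles by time.

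## V. Conclusion

For MaxCut on random 3-regular graphs, the QAOA spectrum has $2^{p^2+O(p)}$ modes up to depth $\frac1{10}\log N$. A small constant uniform error changes only the constant in the exponent. At that accuracy, compressed sensing and the plain DFT on the light-cone grid can differ only polynomially in the size of their output, and both need superpolynomial resources beyond depth $O(\sqrt{\log N})$.

# Appendix

## A. Notation and standard facts

Fix an edge $e=uv$. Write $D_k=D_k(e)$, $S_0=D_0$ and $S_k=D_k\setminus D_{k-1}$. Vertices in $S_k$ are said to be at *level* $k$. Each has at most two neighbours at level $k+1$, so

$$
|S_k|\le2^{k+1},\qquad|D_k|\le2^{k+2}-2.
$$

Since $D_k$ is connected, at most $3|D_k|-(|D_k|-1)\le2^{k+3}-3$ edges meet it.

We number layers backwards by setting $\tilde\gamma_k=\gamma_{p-k}$ and $\tilde\beta_k=\beta_{p-k}$ for $0\le k<p$. Define

$$
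O_0=Z_uZ_v,\qquad O_{k+1}=e^{i\tilde\gamma_kH}e^{i\tilde\beta_kB}\,O_k\,e^{-i\tilde\beta_kB}e^{-i\tilde\gamma_kH}.
$$

The terms of $H$ commute, so $O_k$ is supported in $D_k$. The expectation of $Z_uZ_v$ in the QAOA state is $f_e=\langle+|O_p|+\rangle$.

**Proof of Eq. (1).** Conjugation generated by a sum of $w$ commuting Pauli operators produces only even integer frequencies of modulus at most $2w$. There are $2w+1$ of these. Only generators that meet $D_k$ matter in step $k$. Hence $\tilde\beta_k$ has fewer than $2^{k+3}$ possible frequencies and $\tilde\gamma_k$ has fewer than $2^{k+4}$, in ranges that do not depend on $e$. The product over $k$ is at most $2^{p^2+6p}$. Using $w\le3N/2$ instead gives the second bound. ∎

The next fact is standard; see, for example, Ref. [17].

**Lemma 7.** *A uniformly random 3-regular graph is locally tree-like with probability $1-o(1)$.*

*Proof.* Pair $3N$ half-edges uniformly at random. The resulting graph is simple with probability bounded away from zero, and it is uniform conditioned on that event [18].

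Fix a vertex. Reveal, in breadth-first order, all pairings at vertices within distance $R+1$ of it. There are at most $T=O(N^{1/10})$ pairings. Each reaches an already discovered vertex with conditional probability $O(T/N)$. The revealed graph therefore has a cycle with probability $O(T^2/N)=O(N^{-4/5})$, and two independent cycles with probability $O(N^{-8/5})$. Markov's inequality gives the first condition of Definition 1, and a union bound gives the second. ∎

## B. Proof of Theorem 2

We need a multivariate form of Hajós's lemma [19].

**Lemma 8.** *A nonzero complex Laurent polynomial divisible by $\prod_{j=1}^t(z_j-1)^{m_j}$ has at least $\prod_j(m_j+1)$ terms.*

*Proof.* Write the polynomial as $\sum_{i=1}^ac_iz_t^{k_i}$, with distinct $k_i$ and nonzero Laurent polynomials $c_i$ in the other variables. Suppose $a\le m_t$. Applying $(z_t\partial_{z_t})^j$ at $z_t=1$ gives $\sum_ic_ik_i^j=0$ for $0\le j<a$. The Vandermonde matrix is invertible, which is a contradiction. Hence $a\ge m_t+1$. Each $c_i$ is divisible by $\prod_{j<t}(z_j-1)^{m_j}$, so induction completes the proof. ∎

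**Theorem 2 (restated).** *If $G$ is locally tree-like and $1\le p\le R$, then $2^{p^2}\le s\le2^{p^2+6p}$.*

*Proof.* The upper bound is Eq. (1).

For a vertex set $D$, put $\sigma_D=(|+\rangle\langle-|)^{\otimes D}$. If $O$ is supported in $D$, the highest possible frequency of $e^{i\beta B}Oe^{-i\beta B}$ is $2|D|$. Its coefficient is

$$
\big(\langle+|^{\otimes D}\,O\,|-\rangle^{\otimes D}\big)\,\sigma_D.\tag{3}
$$

Let $\omega_k=2(2^{k+2}-2)$, and let $h$ be the coefficient of $e^{i\omega_{p-1}\beta_1}$ in $\sum_ef_e$. It is a trigonometric polynomial in the other angles.

Call $e$ *full* if $|D_{p-1}(e)|=2^{p+1}-2$. Only full edges contribute to $h$. They exist, since tree-like edges are full. For a full edge and $k\le p-2$, each vertex of $S_k$ has two children in $S_{k+1}$, and all these children are distinct. The edges meeting $D_k$ then form a tree on $D_{k+1}$.

**Step 1: $h$ has zeros of high order.** Let $e$ be full. Expand $O_{p-1}$ into Pauli paths, one gate at a time. A rotation generated by $P$ leaves a commuting string $Q$ unchanged, and sends an anticommuting one to $\cos(2\theta)Q+i\sin(2\theta)PQ$. By Eq. (3), only strings that are nontrivial on all of $D_{p-1}$ contribute to $h$.

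Suppose the string of a path in $O_{k+1}$ is nontrivial on all of $S_{k+1}$. Before the conjugation by $\tilde\gamma_k$ it was supported in $D_k$. So the path took the sine branch at every edge from $S_k$ to $S_{k+1}$.

A $ZZ$ rotation does not change the set of sites carrying $X$ or $Y$. The string must therefore have carried $X$ or $Y$ on every vertex of $S_k$ after the conjugation by $\tilde\beta_k$. But every string in $O_k$ carries only the identity or $Z$ on $S_k$, since no mixer has yet acted nontrivially there. So the path also took the sine branch at every mixer gate on $S_k$, and its string in $O_k$ is nontrivial on all of $S_k$.

By downward induction on $k$, the polynomial $h$ is divisible by

$$
\prod_{k=0}^{p-2}\sin(2\tilde\beta_k)^{2^{k+1}}\sin(2\tilde\gamma_k)^{2^{k+2}}.\tag{4}
$$

**Step 2: $h$ is nonzero.** Applying Eq. (3) at each layer shows that the coefficient of $\prod_{k\le p-2}e^{i\omega_k\tilde\beta_k}$ in $h$ is

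$$
\prod_{k=0}^{p-2}c_k(\tilde\gamma_k)\sum_{e\text{ full}}\kappa_e(\gamma_1),
$$

where

$$
c_k(\gamma)=\langle+|^{\otimes D_{k+1}}\,e^{i\gamma H}\sigma_{D_k}e^{-i\gamma H}\,|-\rangle^{\otimes D_{k+1}},\qquad
\kappa_e(\gamma)=\langle+|e^{i\gamma H}\sigma_{D_{p-1}}e^{-i\gamma H}|+\rangle.
$$

The function $c_k$ is the same for all full edges. We show that each factor has a nonzero Taylor coefficient at $\gamma=0$.

In both expressions we keep only the edges that meet the support of $\sigma$. For a set $I$ of such edges, let $\partial I$ be its set of odd-degree vertices. Up to a power of $\cos\gamma$, the two exponentials are

$$
\sum_I(i\tan\gamma)^{|I|}Z^{\partial I}\qquad\text{and}\qquad\sum_{I'}(-i\tan\gamma)^{|I'|}Z^{\partial I'}.
$$

The matrix element associated with a pair $(I,I')$ is either 0 or 1.

For $c_k$, it is 1 exactly when $\partial I$ and $\partial I'$ avoid $D_k$ and each edge from $S_k$ to $S_{k+1}$ lies in exactly one of $I,I'$. The terms of lowest order use no other edges. In those terms the two child edges of each vertex lie in the same set, so $|I'|$ is even. Such pairs exist and all have the same weight. Thus $c_k\ne0$.

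For $\kappa_e$, write $D=D_{p-1}$. The matrix element is 1 exactly when $\partial I\cap D=\emptyset$ and the symmetric difference $J=I\triangle I'$ satisfies $\partial J=D$. Such a set $J$ exists: the edge $e$ and the parent–child edges form a spanning tree of $D$ whose degrees are all 1 or 3. Let $n_e$ be the minimum size of such a set. In a term of order $n_e$, the sets $I$ and $I'$ partition a minimum $J$. This $J$ is a forest, since deleting a cycle preserves $\partial J$.

We claim that $I$ is empty in every such term. Otherwise $I$ has two leaves, and both lie outside $D$. Each has positive even degree in $J$, and hence at least two neighbours in $D$. Since $D$ is connected, this gives two independent cycles in $D_p$, contrary to Definition 1.

The lowest term of $\kappa_e$ is therefore a positive integer times $(-i\gamma)^{n_e}$. The terms with the smallest $n_e$ cannot cancel in $\sum_e\kappa_e$. Thus $h\ne0$.

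**Step 3: counting.** In the variable $z=e^{2i\theta}$, the function $\sin2\theta$ is divisible by $z-1$. By Eq. (4) and Lemma 8, $h$ has at least

$$
\prod_{k=0}^{p-2}2^{2k+3}=2^{p^2-1}
$$

Fourier terms. Since $C$ is real, there are equally many at the $\beta_1$-frequency $-\omega_{p-1}$. Hence $s\ge2^{p^2}$. ∎

## C. Proof of Theorem 4

We first prove three lemmas, one for each ingredient listed in Section III A.

### 1. The echo

Let $V$ be the depth-$q$ QAOA circuit on $G$ with angles that attain $\nu_q$ on the tree. Put

$$
W=\big(e^{-i\pi B/4}e^{-i\pi H/4}\big)^r.
$$

**Lemma 9.** *Suppose $r>q$ and $q+2r\le R$. In the state $VW^\dagger e^{-i\varphi B}W|+\rangle$, every tree-like edge is cut with the same probability $\frac12+F(\varphi)$. The function $F$ is a trigonometric polynomial of degree less than $2^{q+r+3}$, and*

$$
F(0)=\nu_q,\qquad\max_j|\hat F_j|\le K_q2^{-r/2},
$$

*where $K_q$ depends only on $q$.*

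*Proof.* The unitary $W$ is Clifford. Thus $W^\dagger BW=\sum_wP_w$, where the $P_w=W^\dagger X_wW$ are commuting Hermitian Pauli operators.

Represent a Pauli operator, up to phase, as $X^xZ^z$ with $x,z\in\mathbb F_2^N$. Let $L$ be the adjacency matrix plus the identity, over $\mathbb F_2$. Conjugation by $e^{\pm i\pi B/4}$ maps $(x,z)$ to $(x+z,z)$. Conjugation by $e^{\pm i\pi H/4}$ maps $(x,z)$ to $(x,z+Lx)$.

By induction on $r$, the $X$-part of $P_w$ is a polynomial in $L$ of degree $r-1$ applied to the unit vector $\mathbf 1_w$. Its $Z$-part is $\zeta(L)\mathbf 1_w$, where $\zeta$ is a polynomial of degree exactly $r$ that does not depend on $w$. In particular, $P_w$ is supported within distance $r$ of $w$.

Fix a tree-like edge $e=uv$. We use the following property.

> $(*)$ If $y\ne0$ is supported in $D_{q+r}$, then $\zeta(L)y$ equals 1 on at least $2^r$ vertices outside $D_q$.

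To prove it, choose a vertex $w$ of maximum level $j$ in the support of $y$. It has $2^r$ descendants at level $j+r$, and $q<j+r\le R$. Each descendant is joined to $w$ by exactly one walk of length $r$ and by no shorter walk. Its distance from every other vertex in the support of $y$ exceeds $r$. So its entry in $\zeta(L)y$ is 1.

Now let $Q=X^xZ^z$ be supported in $D_q$. Let $T\subseteq D_{q+r}$ be the set of $w$ for which $P_w$ anticommutes with $Q$. Then

$$
e^{i\varphi\sum_wP_w}\,Q\,e^{-i\varphi\sum_wP_w}=Q\prod_{w\in T}\big(\cos2\varphi-i\sin2\varphi\,P_w\big).
$$

The term indexed by a subset $T'\subseteq T$ has $Z$-part $z+\zeta(L)\mathbf 1_{T'}$. By $(*)$, this is nonzero whenever $T'\ne\emptyset$. The expectation in $|+\rangle$ is therefore zero if $z\ne0$, and $\cos^{|T|}2\varphi$ if $z=0$.

If $z=0$, then $T$ is the support of $\zeta(L)x$, because $L$ is symmetric. For $x\ne0$, its size $w_x$ satisfies $2^r\le w_x<2^{q+r+2}$, again by $(*)$.

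The operator $V^\dagger Z_uZ_vV$ is traceless, has norm 1 and is supported in $D_q$. Let $c_x$ be its Pauli coefficient on $X^x$, so that $|c_x|\le1$. We obtain

$$
F(\varphi)=-\frac12\sum_{0\ne x\in\mathbb F_2^{D_q}}c_x\cos^{w_x}2\varphi.
$$

Both $c_x$ and $w_x$ are determined by the tree, so $F$ does not depend on $e$. Each Fourier coefficient of $\cos^w2\varphi$ is at most $\binom w{\lfloor w/2\rfloor}2^{-w}\le w^{-1/2}$. This gives the bounds on the degree and the coefficients. At $\varphi=0$ the state is $V|+\rangle$, so $F(0)=\nu_q$. ∎

### 2. The multiplier

We use Suzuki's product formulas [20] in the following form. For each $k\ge1$ there is a finite sequence of indices $i_j\in\{1,2,3,4\}$ and real numbers $t_j$ such that, for all Hermitian matrices $A_1,\dots,A_4$,

$$
\prod_je^{-ibt_jA_{i_j}}=e^{-ib(A_1+\dots+A_4)}+O(b^{k+1})\qquad(b\to0).\tag{5}
$$

Local error bounds for product formulas are known [21]. We include a proof of the version needed here.

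**Lemma 10.** *For each $k\ge1$ there are constants $\ell,K$ and an $\ell$-layer QAOA circuit $\mathcal M(a,b)$, defined for $a,b\in[-1,1]$, with the following properties. Its cost angles are continuous functions of $a$ alone. Its mixer angles are fixed multiples of $b$. On every 3-regular graph, and for every $O$ supported on $w$ qubits with $\|O\|\le1$,*

$$
\big\|\mathcal M(a,b)^\dagger O\,\mathcal M(a,b)-e^{iabB}Oe^{-iabB}\big\|\le Kw|b|^{k+1}.
$$

*Proof.* Let $B(\alpha)=e^{i\alpha H}Be^{-i\alpha H}$ and $H_v=\sum_{u\sim v}Z_uZ_v$. Since $X_v$ anticommutes with the three terms of $H_v$,

$$
B(\alpha)+B(-\alpha)=2\sum_vX_v\cos(2\alpha H_v).
$$

The eigenvalues of $H_v$ are $\pm1$ and $\pm3$.

Let $c_\pm=a/2\pm\sqrt{(4-a^2)/12}$ be the roots of $x^2-ax+(a^2-1)/3$. At $x=\pm1$ this quadratic equals $(1\mp a)(2\mp a)/3\ge0$, and its vertex lies in $[-1,1]$. Hence $|c_\pm|\le1$. Moreover,

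$$
c_++c_-=a,\qquad c_+^3+c_-^3=a^3-a(a^2-1)=a.
$$

Put $\alpha_\pm=\frac12\arccos c_\pm$. The identity $\cos3x=4\cos^3x-3\cos x$ gives $\cos(2\alpha_+j)+\cos(2\alpha_-j)=a$ for $j=\pm1,\pm3$. Therefore

$$
\tfrac12\big[B(\alpha_+)+B(-\alpha_+)+B(\alpha_-)+B(-\alpha_-)\big]=aB.\tag{6}
$$

Take $A_1,\dots,A_4$ to be the four summands in Eq. (6), including the factor $\frac12$, and let $\mathcal M(a,b)$ be the product in Eq. (5). Each factor has the form $e^{i\alpha H}e^{-ibt_jB/2}e^{-i\alpha H}$. It consists of the two QAOA layers $(\gamma,\beta)=(\alpha,bt_j/2)$ and $(-\alpha,0)$. So the angles have the stated form.

Fix $a$ and write $\mathcal M(x)=\mathcal M(a,x)$. Its generator is

$$
\Gamma(x)=i\mathcal M'(x)\mathcal M(x)^\dagger=\sum_jt_j\,T_j(x)A_{i_j}T_j(x)^\dagger,
$$

where $T_j$ is the product of the factors to the left of the $j$th one. By Eqs. (5) and (6), the Taylor polynomial of $\Gamma$ of degree $k-1$ is the constant $aB$.

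Expanding $B=\sum_vX_v$ inside each $A_{i_j}$ gives $\Gamma=\sum_v\Gamma_v$. Each $\Gamma_v$ is a fixed linear combination of conjugates of $X_v$ by a bounded number of layers. It is supported within a bounded distance of $v$ and involves a bounded number of gates. Its $k$th derivative is therefore bounded by a constant that depends only on $k$.

Let $\Delta_v$ be $\Gamma_v$ minus its Taylor polynomial of degree $k-1$. Then $\Gamma(x)-aB=\sum_v\Delta_v(x)$. Each $\Delta_v(x)$ is supported near $v$ and has norm $O(|x|^k)$.

Finally, put $O_x=e^{ia(b-x)B}Oe^{-ia(b-x)B}$. This operator has the same support as $O$, and

$$
\frac{d}{dx}\,\mathcal M(x)^\dagger O_x\mathcal M(x)=i\,\mathcal M(x)^\dagger\,[\Gamma(x)-aB,\,O_x]\,\mathcal M(x).
$$

The number of $\Delta_v$ that meet this support is at most a constant times $w$. So the right side has norm at most $Kw|x|^k$. Integrating from $0$ to $b$ proves the lemma. ∎

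### 3. The test function

Testing against a kernel of small operator norm is the generalised discrepancy method of communication complexity; see Ref. [22]. The use of oscillation to obtain small discrepancy for a function of a real inner product is also the idea of Ref. [23].

Let $\mathbf a\in[-1,1]^d$, $\mathbf b\in[-\delta,\delta]^d$ and $t\in[0,2\pi)$ be independent and uniform. From now on, expectations and norms of functions refer to these probability measures.

**Lemma 11.** *Let $\psi$ be a trigonometric polynomial with $\hat\psi_j=0$ for $|j|\le n_1$, where $n_1\ge1$. For all square-integrable $u$ and $v$,*

$$
\big|\mathbb E\,u(\mathbf a)v(\mathbf b,t)\psi(t+\mathbf a\cdot\mathbf b)\big|\le\rho\,\|u\|_2\|v\|_2,\qquad
\rho=\|\psi\|_2\Big(\frac{\pi}{2n_1\delta}\Big)^{d/2}.
$$

*Proof.* Put $v_j(\mathbf b)=\mathbb E_t\,v(\mathbf b,t)e^{ijt}$ and $I_j(\mathbf a)=\mathbb E_{\mathbf b}\,v_j(\mathbf b)e^{ij\mathbf a\cdot\mathbf b}$. For $j\ne0$, Plancherel's theorem on $\mathbb R^d$ gives

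$$
\|I_j\|_2^2\le2^{-d}\int_{\mathbb R^d}|I_j(\mathbf a)|^2\,d\mathbf a=\Big(\frac{\pi}{2|j|\delta}\Big)^d\|v_j\|_2^2.
$$

The expectation in the lemma equals $\sum_j\hat\psi_j\,\mathbb E[uI_j]$. Apply Cauchy–Schwarz first in $\mathbf a$ and then in $j$, and use $\sum_j\|v_j\|_2^2=\|v\|_2^2$. ∎

### 4. Completing the proof

**Theorem 4 (restated).** *Fix $0\le\varepsilon<\nu/2$ and $A\ge1$. For locally tree-like $G$ with $N\ge N_0$ and $p_0\le p\le N^A$, every $\varepsilon$-approximation $g$ has rank at least $2^{cp\min\{p,\log N\}}$. For a Fourier sum, $\|\hat g\|_1$ obeys the same bound.*

*Proof.* **Parameters.** Choose $q$, an integer $\Lambda\ge2$ and $\eta>0$ such that

$$
\nu_q-2\varepsilon\,\frac{\Lambda+1}{\Lambda-1}\ge2\eta.\tag{7}
$$

Choose an integer $k$ with $k+1\ge5(60A+2)$, and take $\ell,K$ from Lemma 10. These constants depend only on $\varepsilon$ and $A$. Set

$$
r=\min\Big\{\Big\lfloor\frac p6\Big\rfloor,\Big\lfloor\frac R3\Big\rfloor\Big\},\quad
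d=\Big\lfloor\frac p{4\ell}\Big\rfloor,\quad
\delta=2^{-r/5},\quad
n_1=\lceil2^{2r/5}\rceil,\quad
n_2=2^{q+r+3}.
$$

By enlarging $p_0$ and $N_0$, we may assume that $r$ and $d$ exceed any given constant. In particular, $r>q$ and $q+2r\le R$.

We also have $p\le2^{60Ar}$. This is immediate if $r=\lfloor p/6\rfloor$. Otherwise $\log N<30(r+1)\le60r$, and it follows from $p\le N^A$.

**A slice of the landscape.** Consider the circuit

$$
V\,W^\dagger\,e^{-itB}\,\mathcal M(a_d,b_d)\cdots\mathcal M(a_1,b_1)\,W.\tag{8}
$$

The factor $W^\dagger$ takes at most $2r$ layers, so the total is at most $q+3r+1+d\ell\le p$. Add zero layers to reach depth $p$, and reduce all angles modulo $2\pi$. The cost angles depend only on $\mathbf a$, and the mixer angles only on $(\mathbf b,t)$. Let $\tilde C$ and $\tilde g$ be the restrictions of $C$ and $g$ to these angles.

For each edge $uv$, the operator $WV^\dagger Z_uZ_vVW^\dagger$ is supported on fewer than $2^{q+r+2}$ qubits. Mixer rotations preserve this support. We may therefore apply Lemma 10 repeatedly to replace $\mathcal M(a_j,b_j)$ by $e^{-ia_jb_jB}$, in the order $j=d,\dots,1$. The result is the circuit of Lemma 9 with $\varphi=t+\mathbf a\cdot\mathbf b$. Edges that are not tree-like change the cut fraction by at most $N^{-1/2}$. Hence, everywhere on the slice,

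$$
\big|\tilde C-\tfrac12-F(t+\mathbf a\cdot\mathbf b)\big|\le N^{-1/2}+Kd\,2^{q+r+2}\delta^{k+1}\le N^{-1/2}+K2^{q+2-r}=:\xi.\tag{9}
$$

The second inequality uses $d\le2^{60Ar}$ and the choice of $k$.

**A large correlation.** The Fejér kernel $\mathcal F_a(t)=\sum_{|j|<a}(1-|j|/a)e^{ijt}$ is nonnegative and has mean 1. The de la Vallée Poussin kernel

$$
\mathcal V_a=\frac{\Lambda\mathcal F_{\Lambda a}-\mathcal F_a}{\Lambda-1}
$$

therefore has $\|\mathcal V_a\|_1\le(\Lambda+1)/(\Lambda-1)$. Its Fourier coefficients lie in $[0,1]$. They equal 1 for $|j|\le a$ and vanish for $|j|\ge\Lambda a$.

Take $\psi=\mathcal V_{n_2}-\mathcal V_{n_1}$. Then $\hat\psi_j=0$ for $|j|\le n_1$, and

$$
\|\psi\|_1\le2\,\frac{\Lambda+1}{\Lambda-1},\qquad\|\psi\|_2^2\le2\Lambda n_2.
$$

Since $F$ has degree less than $n_2$, we have $\mathbb E[F\mathcal V_{n_2}]=F(0)=\nu_q$. Lemma 9 also gives

$$
\big|\mathbb E[F\mathcal V_{n_1}]\big|\le2\Lambda n_1K_q2^{-r/2}=O(2^{-r/10}).
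$$

The variable $t+\mathbf a\cdot\mathbf b$ is uniform modulo $2\pi$, and $\psi$ has mean zero. By Eqs. (7) and (9), for large $p_0$ and $N_0$,

$$
\big|\mathbb E\,\tilde g\,\psi(t+\mathbf a\cdot\mathbf b)\big|\ge\nu_q-O(2^{-r/10})-(\varepsilon+\xi)\|\psi\|_1\ge\eta.\tag{10}
$$

**Comparison with Lemma 11.** The function $\tilde g$ has a singular value decomposition $\sum_i\tau_iu_i(\mathbf a)v_i(\mathbf b,t)$ with at most $\operatorname{rank}(g)$ terms and factors of unit norm. Since $|\tilde g|\le2$,

$$
\sum_i\tau_i\le\sqrt{\operatorname{rank}(g)}\,\|\tilde g\|_2\le2\sqrt{\operatorname{rank}(g)}.
$$

Lemma 11 and Eq. (10) now give $\eta\le2\rho\sqrt{\operatorname{rank}(g)}$.

Each Fourier mode restricts to a product $u(\mathbf a)v(\mathbf b,t)$ with $|u|=|v|=1$. For a Fourier sum, we therefore also have $\eta\le\rho\|\hat g\|_1$.

Finally, $n_1\delta\ge2^{r/5}$. For large $r$ and $d$ this implies

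$$
\rho^2\le\Lambda\,2^{q+r+4}\,2^{d(1-r/5)}\le2^{-dr/10}.
$$

Thus $\operatorname{rank}(g)\ge\frac14\eta^2\,2^{dr/10}$ and, for a Fourier sum, $\|\hat g\|_1\ge\eta\,2^{dr/20}$. Since $dr=\Omega(p\min\{p,\log N\})$, the theorem follows. ∎

## D. Proof of Corollary 6

Let the DFT matrix have size $n'\times n'$. Its rows are orthogonal, so $\Phi\Phi^\dagger$ is $n'$ times the identity. The vector $\hat g_0=\Phi^\dagger\mathbf y/n'$ satisfies $\Phi\hat g_0=\mathbf y$ and

$$
\|\hat g_0\|_1\le\sqrt{n'}\,\|\hat g_0\|_2=\|\mathbf y\|_2\le\sqrt m.
$$

If $\hat g$ minimises Eq. (2), comparison with $\hat g_0$ gives $\lambda\|\hat g\|_1\le\lambda\|\hat g_0\|_1$. Hence $m\ge\|\hat g\|_1^2$, and Theorem 4 gives the claim. ∎
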